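\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Linf}{L_{\inf}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Cost of Double Separability: A Cubic Law for\\ Multinomial Logistic Regression with Log-Concave Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly separable methods for multinomial logistic regression freeze one normalizer per data point, fit the $K$ classes independently, and then refresh the normalizers. The usual linear-rate bound on the number of refreshes is exponential in the range $M\ge1$ of the logits. We show that for log-concave features the true dependence is cubic. If the logits differ by at most $M$ on the support, the Fisher information is at least $c/M^3$ times its value at the feature-independent model with the same class probabilities. The constant $c$ depends neither on $K$ nor on the dimension $D$. We turn this into a global guarantee on $N$ random points. With high probability, a safeguarded iteration minimizes the unregularized loss to within $O(\epsilon)$ in $O(M^3\log^3(KM/\epsilon))$ refreshes. This holds for $\epsilon\gtrsim(K+M)D\log^2N/N$ and for every labeling that has more than $D$ points per class and admits an $\epsilon$-optimal model of range $M$. Two classes on a line already need $\Omega(M^3)$ refreshes. For standard Gaussian features and weights of norm at most $B\ge1$, separating the classes changes the population curvature by a factor of at most $19B^3$, whatever $K$ and $D$ are.
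\end{abstract}

\section{Introduction}
\label{sec:intro}

In multinomial logistic regression (MLR), the classes interact only through the log-partition function. Replacing it by one auxiliary variable per data point makes the objective a sum of terms that each involve one point and one class. Gopal and Yang \cite{GY13} used this to train the classes in parallel. Raman et al.\ \cite{DSMLR} observed that this \emph{double separability} allows the data and the model to be partitioned at the same time, and built the DS-MLR algorithm on it.

The price is that the classes see stale normalizers, and each refresh must bring every class together with every point. The approach scales only if the number of refreshes stays small as the problem grows. The analysis in \cite{DSMLR} aims at such a size-independent guarantee, but its rate is sublinear and its constant absorbs exponentials of the logits. The standard route to a linear rate compares the Hessian with its value at the origin. It loses a factor $e^{\Theta(M)}$, where $M$ is the largest difference between two logits. A model that puts probability $1/2$ on one of $K$ classes has $M\ge\log(K-1)$, so for any confident classifier this loss is a power of $K$.

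We show that log-concavity of the features reduces the exponential to $M^3$. The Fisher information is already that small for two classes, so adding classes does not make the worst case worse. Table~\ref{tab:rates} summarizes the bounds. Our contributions are the following.
\begin{enumerate}
\item We prove a \emph{sharp curvature inequality} for MLR with log-concave features and logit range $M$. It has no dependence on $K$, $D$, the class imbalance or the feature covariance (Theorem~\ref{thm:rigid}). A Gaussian version assumes only a bound on the weights (Theorem~\ref{thm:gauss}).
\item We prove \emph{global linear convergence down to statistical precision} for the unregularized iteration, with a safeguard on the normalizers (Theorem~\ref{thm:main}). The features are random and log-concave. The labels may be adversarial, provided that some model of range $M$ is nearly optimal and each class has more than $D$ points.
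\item We show that \emph{the cube is necessary}, both in the inequality and in the number of refreshes (Theorem~\ref{thm:lower}).
\end{enumerate}
We also derive a parameter estimation bound for many classes (Corollary~\ref{cor:stat}), and an asymptotic rate without the safeguard when every class is large (Corollary~\ref{cor:plain}).

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
 & Loss of curvature & Refreshes for accuracy $\epsilon$\\
\midrule
Standard comparison, any features & $e^{O(M)}$ & $e^{O(M)}\log(1/\epsilon)$, locally\\
Log-concave features, upper bound & $O(M^3)$ & $O(M^3\log^3(KM/\epsilon))$\\
Log-concave features, $K=2$ example & $\Omega(M^3)$ & $\Omega(M^3\log(1/(M\epsilon)))$ for $\epsilon\le c/M$\\
\bottomrule
\end{tabular}
\caption{Dependence on the logit range $M$. The second row holds under the hypotheses of Theorems~\ref{thm:rigid} and~\ref{thm:main}.}
\label{tab:rates}
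\end{table}

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:mlr} and~\ref{sec:ds} define the problem and the iteration, and Section~\ref{sec:dist} gives the safeguarded algorithm. Upper bounds are stated in Section~\ref{sec:conv} and lower bounds in Section~\ref{sec:scaling}. All proofs are in the appendices.

\section{Related Work}
\label{sec:related}

The iteration we study is the LC method of \cite{GY13}. DS-MLR \cite{DSMLR} replaces its class updates by stochastic gradient steps, and gives an $O(1/\epsilon^2)$ bound on the number of epochs. Taddy \cite{Tad15} fits the classes once, with fixed normalizers. Fan, Okar and Shi \cite{FOS} iterate this procedure and prove convergence to the maximum likelihood estimator. They obtain asymptotic efficiency under a dominance condition, with the number of classes held fixed. Stochastic methods for closely related objectives, with sublinear rates, appear in \cite{FI18,SCENT}.

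Exponential curvature factors are familiar in logistic regression \cite{Bac10}, and for general distributions they cannot be avoided \cite{HKL14}. For two classes, Hsu and Mazumdar \cite{HM24} and Chardon, Lerasle and Mourtada \cite{CLM24} obtain sharp polynomial dependence on the signal strength under Gaussian designs, and \cite{CLM24} also treats more general regular designs. There the curvature is governed by one direction in feature space. With many classes it depends on the whole arrangement of decision regions, and a common remedy is to assume that all probabilities are bounded away from zero \cite{AGL21}. We know of no earlier lower bound on the full Fisher information that is polynomial in the logit range and uniform in $K$.

The closest technique comes from optimal transport. If only the intercepts are fitted, the iteration is Sinkhorn's algorithm. Delalande \cite{Del22} and Chizat, Delalande and Va\v{s}kevi\v{c}ius \cite{CDV24} used the Pr\'ekopa--Leindler inequality to obtain polynomial constants in that setting, and our Lemma~\ref{lem:gap} is their argument. Fitting the weights as well constrains conditional means, as in entropic martingale transport \cite{DM18}. The maximum principle that keeps Sinkhorn iterates bounded is then unavailable. Our work supplies the curvature in the weight directions, a version for arbitrarily large perturbations, and the global analysis on a finite sample. The goal of linear convergence up to statistical precision follows Agarwal, Negahban and Wainwright \cite{ANW12}.

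\section{Multinomial Logistic Regression}
\label{sec:mlr}

A model $\theta=(z_1,\dots,z_K)$ consists of $K\ge2$ affine functions $z_k(x)=a_k+w_k^Tx$ on $\R^D$. Put
\[
A_\theta(x)=\log\sum_k e^{z_k(x)},\qquad p_k(x)=e^{z_k(x)-A_\theta(x)}.
\]
A \emph{shift} adds the same affine function to every $z_k$, and does not change $p$. The model has \emph{range at most $M$} on a set if $|z_k-z_l|\le M$ there for all $k,l$. We always take $M\ge1$.

Given data $(x_i,y_i)_{i\le N}$ with $N\ge2$, write $\Eh$ for the sample average. We minimize the unregularized loss
\[
L(\theta)=\Eh\big[A_\theta(x)-z_y(x)\big],\qquad \Linf=\inf_\theta L(\theta)\ge0 .
\]
The points $x_i$ are drawn independently from a probability measure $\mu$ with a log-concave density. Examples are Gaussians with any nonsingular covariance and uniform measures on convex bodies. The algorithm does not know $\mu$.

For a fixed model, let $X\sim\mu$ and $Y\sim p(X)$, and put $\pi_k=\E p_k$ and $\|f\|^2=\E f(X)^2$. A perturbation $u=(u_1,\dots,u_K)$ is again a list of affine functions. The Fisher information, which is also the population Hessian, is the quadratic form
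\begin{equation}
\label{eq:H}
\cH(u)=\E\Var\big(u_Y(X)\mid X\big)=\tfrac12\,\E\sum_{k,l}p_kp_l\,(u_k-u_l)^2 .
\end{equation}
Throughout, $\ell$ denotes an affine function, $\psi(t)=\min(t^2,1)$, and $c,C$ are positive universal constants that may change from line to line.

\section{The Doubly Separable Iteration}
\label{sec:ds}

For $b\in\R^N$, viewed as a function on the sample, the doubly separable objective of \cite{DSMLR} is
\begin{equation}
\label{eq:G}
G(\theta,b)=\Eh\Big[\sum_k e^{z_k+b}-b-1-z_y\Big].
\end{equation}
It is jointly convex, and $G(\theta,b)\ge L(\theta)$ with equality at $b=-A_\theta$. For fixed $b$ it splits into $K$ independent Poisson regressions. The \emph{plain iteration} starts at $b^0=0$ and repeats
\begin{equation}
\label{eq:plain}
\theta^t=\argmin_\theta G(\theta,b^t),\qquad b^{t+1}=-A_{\theta^t}.
\end{equation}
If every class has more than $D$ points, then almost surely each Poisson objective is coercive and strictly convex, so $\theta^t$ is well defined. The iteration is invariant under invertible affine changes of the features.

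With $b$ frozen, the classes see a block-diagonal curvature. Modulo shifts it is
\begin{equation}
\label{eq:S}
\cS(u)=\min_\ell\ \E\sum_kp_k\,(u_k-\ell)^2\ \ge\ \cH(u).
\end{equation}
At an optimum, the derivative of \eqref{eq:plain} replaces $u_k$ by the $p_k$-weighted least squares affine fit to $\sum_lp_lu_l$. This map is self-adjoint and positive semidefinite for the form $\E\sum_kp_ku_k^2$. Its spectral radius modulo shifts is
\begin{equation}
\label{eq:radius}
1-\inf_u\cH(u)/\cS(u),
\end{equation}
with $\Eh$ in place of $\E$ on a sample. The ratio $\cS/\cH$ is therefore the local cost of separating the classes.

\section{Distributing the Computation}
\label{sec:dist}

For the global analysis we must stop the normalizers from becoming very large on a small part of the data. Define
\begin{equation}
\label{eq:rho}
\rho(b)=\min\big\{\Eh\,o:\ b=\ell+d-o\ \text{ with }\ell\text{ affine},\ |d_i|\le M,\ o_i\ge0\big\}.
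\end{equation}
This function is finite and convex, and adding an affine function to $b$ does not change it. It satisfies $\rho(b-o)\le\rho(b)+\Eh o$ for $o\ge0$. If $\theta$ has range at most $M$ on the sample, then $|A_\theta-z_j-\log K|\le M$ for each $j$, and so $\rho(-A_\theta)=0$.

\begin{algorithm}[h]
\caption{Safeguarded doubly separable iteration}
\label{alg}
\begin{algorithmic}[1]
\STATE Input: range $M$, number of refreshes $T$, tolerance $\zeta$. Set $b^0=0$.
\FOR{$t=0,1,\dots,T$}
\STATE In parallel over classes, find any $\theta^t$ with $G(\theta^t,b^t)\le\min_\theta G(\theta,b^t)+\zeta^2$.
\STATE If $t<T$, set $b^{t+1}=\argmin\{G(\theta^t,b):\rho(b)\le\rho(b^t)+\zeta\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} fits the storage layout of DS-MLR, in which each of $P$ workers holds $N/P$ points and $K/P$ classes. In line 3 the classes do not interact. Their parameters can circulate among the workers asynchronously, under any solver that reaches the stated accuracy. One more circulation gives each point its log-partition value and its extreme logits. If the range of $\theta^t$ is at most $M$, line 4 is just the closed-form update in \eqref{eq:plain}. Otherwise it is a convex problem in which the points are coupled only through $\ell$ and one Lagrange multiplier, that is, through $D+2$ numbers.

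\section{Convergence}
\label{sec:conv}

\subsection{Curvature}

\begin{theorem}
\label{thm:rigid}
Let $\mu$ be log-concave, and let $\theta$ have range at most $M$ on its support. For all affine $u_1,\dots,u_K$,
\begin{equation}
\label{eq:rigid}
\sum_{k,l}\pi_k\pi_l\min\big(\|u_k-u_l\|^2,M^2\big)\ \le\ CM^3\ \E\sum_{k,l}p_kp_l\,\psi(u_k-u_l).
\end{equation}
In particular, with $\tilde X=(1,X)$, the Fisher information satisfies
\begin{equation}
\label{eq:fisher}
\cH\ \succeq\ \frac{c}{M^3}\,\big(\diag\pi-\pi\pi^T\big)\otimes\E\tilde X\tilde X^T .
\end{equation}
\end{theorem}

The right side of \eqref{eq:rigid} compares two classes only where they are confused with each other. The left side compares all classes everywhere. Passing from one to the other takes two steps. The region where two classes are confused has relative width at least $c/M$ in every direction, which costs $M^2$. The graph of confusions has spectral gap at least $c/M$, which costs another $M$.

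Some assumption on $\mu$ is needed. Take $X$ uniform on $\{1/2\le|x|\le1\}$, with logits $\pm Mx/2$ and $u=(x,-x)$. Then $\cH(u)\le4e^{-M/2}$.

Gaussian features have unbounded range, but the same law holds in terms of the weights.

\begin{theorem}
\label{thm:gauss}
Let $\mu=N(0,I_D)$, and let $\|w_k\|_2\le B$ for all $k$, where $B\ge1$. For arbitrary intercepts and all $u$,
\[
\cH(u)\le\cS(u)\le19B^3\,\cH(u).
\]
\end{theorem}

By \eqref{eq:radius}, at such an optimum the plain population iteration has local contraction factor at most $1-1/(19B^3)$, for every $K$ and $D$.

\subsection{Global rate on a sample}

\begin{theorem}
\label{thm:main}
There are universal constants $C_0,C_1,c_1>0$ with the following property. Let $\mu$ be log-concave, let $M\ge1$, and let
\[
\frac{C_0(K+M)D\log^2N}{N}\le\epsilon\le\frac18 .
\]
Set
\[
s=C_1\log\frac{KM}{\epsilon},\qquad \eta=\frac{c_1}{s^2M^3},\qquad T=\Big\lceil\frac2\eta\log\frac K\epsilon\Big\rceil,\qquad \zeta=\frac\epsilon T .
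\]
With probability at least $1-1/N$ over the features, the conclusion below holds simultaneously for all labelings such that
\begin{enumerate}
\item[(i)] every class has more than $D$ points, and
\item[(ii)] some $\theta^*$ of range at most $M$ on the sample has $L(\theta^*)\le\Linf+\epsilon$.
\end{enumerate}
Every run of Algorithm~\ref{alg} satisfies
\[
L(\theta^t)-\Linf\le e^{-\eta t/2}\log K+11\epsilon\qquad(0\le t\le T).
\]
In particular, the error is at most $12\epsilon$ after $T=O\big(M^3\log^3(KM/\epsilon)\big)$ refreshes.
\end{theorem}

For given $M$ and $\epsilon$, the count $T$ does not depend on $N$, $D$ or the number of workers, and it is polylogarithmic in $K$. When $M\le K$, the smallest permitted $\epsilon$ is the statistical error $KD/N$, up to logarithms. A minimizer of $L$ need not exist. The range is constrained only on the sample, so unbounded features are covered. For example, standard Gaussian features with $\|w_k\|_2\le B$ and zero intercepts give $M=O(1+B\sqrt{\log N})$ with high probability.

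Our key idea is to use the truncation in \eqref{eq:rigid}. Convexity alone shows that a good iterate is close to $\theta^*$ in Hellinger distance, which controls only truncated differences of logits. Inequality \eqref{eq:rigid} asks for no more than this, so we never need a bound on the weights of the iterates. It implies that the stale normalizers are close to those of $\theta^*$ up to a shift, and this gives a descent direction for the refresh.

\subsection{Two consequences}

\begin{corollary}
\label{cor:stat}
In the setting of Theorem~\ref{thm:main}, let the labels be drawn from a model $\theta^*$ with class probabilities $\pi$. With probability at least $1-2/N$ the following holds. If $\theta^*$ has range at most $M$ on the sample and (i) holds, then (ii) holds, and $u=\theta^T-\theta^*$ satisfies
\[
\sum_{k,l}\pi_k\pi_l\min\big(\|u_k-u_l\|^2,M^2\big)\le CM^3\epsilon .
\]
\end{corollary}

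For balanced classes, $D\cdot\mathrm{poly}(M,\log N)$ points per class therefore suffice to recover the parameters of most classes, up to a shift.

\begin{corollary}
\label{cor:plain}
Let $\mu$ be log-concave and $M\ge1$. With probability at least $1-1/N$ over the features, the following holds for every labeling with at least $C(MK+D)D\log^2N$ points per class. If $L$ has a minimizer of range at most $M$ on the sample, then the plain iteration \eqref{eq:plain} converges to it modulo shifts, with asymptotic contraction factor at most $1-c/(M^3\log^2N)$.
\end{corollary}

\section{Scaling Behavior in the Logit Range}
\label{sec:scaling}

\begin{theorem}
\label{thm:lower}
Let $K=2$, $D=1$ and $M\ge C$. Let $\mu$ be uniform on $[-1,1]$, and let $\theta^*=(Mx/2,-Mx/2)$.
\begin{enumerate}
\item[(a)] At $\theta^*$, the factor $M^{-3}$ in \eqref{eq:fisher} is optimal up to a constant. The factor $B^3$ in Theorem~\ref{thm:gauss} is also optimal up to a constant, as shown by $(Bx,-Bx)$ with Gaussian $x$.
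\item[(b)] Draw the labels from $\theta^*$ and run \eqref{eq:plain}. For each fixed $t$, almost surely,
\[
\liminf_{N\to\infty}\big(L(\theta^t)-\Linf\big)\ge\frac cM\,e^{-Ct/M^3}.
\]
For large $N$ the iterates up to time $t$ have range less than $M$, so they also form a run of Algorithm~\ref{alg}.
\end{enumerate}
\end{theorem}

The count in Theorem~\ref{thm:main} does not depend on $N$. For $\epsilon\le c/M$ it is therefore tight for this iteration, up to logarithmic factors.

\section{Conclusion}

With log-concave features, the cost of separating the classes in MLR is cubic in the logit range and nearly independent of the number of classes. Our guarantee counts refreshes for the unregularized loss. It does not bound the number of stochastic gradient passes within a class update, and it does not cover refreshes that overlap with class updates. We also do not know whether the safeguard can be removed from Theorem~\ref{thm:main}.

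\appendix

\section{Curvature Inequalities}
\label{app:curv}

We use two standard facts \cite{Bor74,CW01}. If $\nu$ has a log-concave density, $\ell\ne0$ is affine and $\|\ell\|_\nu$ is its $L^2(\nu)$ norm, then
\begin{equation}
\label{eq:lc}
\E_\nu\, e^{c|\ell|/\|\ell\|_\nu}\le2,\qquad \nu\big(|\ell|\le t\|\ell\|_\nu\big)\le Ct\quad(t>0).
\end{equation}
We call these the tail bound and the small-ball bound. We also use Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{Pre73}.

Write $A=A_\theta$, $\pi_{kl}=\E p_kp_l$ and $\mu_{kl}=p_kp_l\,\mu/\pi_{kl}$. Since $A$ is convex, each $\mu_{kl}$ is log-concave.

\begin{lemma}[after \cite{Del22,CDV24}]
\label{lem:gap}
Let $\beta>0$. Suppose that $e^\chi\mu$ has a log-concave density, and that $\chi-\beta A$ takes values in an interval of length $\kappa$ on the support of $\mu$. Then for all $f_1,\dots,f_K$ in a Hilbert space,
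\[
\sum_{k,l}\pi_k\pi_l|f_k-f_l|^2\le\big(1+e^\kappa/\beta\big)\sum_{k,l}\pi_{kl}|f_k-f_l|^2 .
\]
\end{lemma}

\begin{proof}
By summing over coordinates we may take the $f_k$ real. Put $\bar f(x)=\E[f_Y\mid X=x]$ and $V(x)=\Var(f_Y\mid X=x)$. The function $A_\alpha(x)=\log\sum_ke^{z_k(x)+\alpha f_k}$ is jointly convex in $(x,\alpha)$. Its first two derivatives in $\alpha$ at $0$ are $\bar f$ and $V$.

By Pr\'ekopa's theorem, $\alpha\mapsto\log\E e^{\chi-\beta A_\alpha}$ is concave. Let $\nu$ be the probability measure proportional to $e^{\chi-\beta A}\mu$. The second derivative at $0$ gives $\beta^2\Var_\nu\bar f\le\beta\,\E_\nu V$. There is $a>0$ with $a\le d\nu/d\mu\le ae^\kappa$, so
\[
\Var_\mu\bar f\le a^{-1}\Var_\nu\bar f\le(a\beta)^{-1}\E_\nu V\le(e^\kappa/\beta)\,\E V .
\]
The two sums in the statement equal $2(\Var_\mu\bar f+\E V)$ and $2\,\E V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
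On the support of $\mu$, each $p_k$ lies in $[e^{-M}/K,e^M/K]$. Hence $\mu\le e^{4M}\mu_{kl}$. For affine $\ell\neq0$ and a large enough $C$, the tail bound for $\mu_{kl}$ gives
\[
\mu\big(|\ell|>CM\|\ell\|_{\mu_{kl}}\big)\le 2e^{4M-cCM}\le\tfrac12 .
\]
The small-ball bound for $\mu$ then gives $\|\ell\|_{\mu_{kl}}\ge c\|\ell\|/M$. The small-ball bound for $\mu_{kl}$ shows that $|\ell|\ge c\|\ell\|_{\mu_{kl}}$ with $\mu_{kl}$-probability at least $1/2$. Therefore
\begin{equation}
\label{eq:pair}
\E\big[p_kp_l\,\psi(\ell)\big]\ge c\,\pi_{kl}\,\psi(\|\ell\|/M).
\end{equation}

The Gaussian kernel is positive definite \cite{Sch38}. So there are vectors $f_k$ with $|f_k-f_l|^2=1-\exp(-\|u_k-u_l\|^2/M^2)$. This quantity lies between $\frac12\psi(\|u_k-u_l\|/M)$ and $\psi(\|u_k-u_l\|/M)$. Since $|A-z_1-\log K|\le M$, Lemma~\ref{lem:gap} applies with $\beta=1/(2M)$, $\chi=\beta z_1$ and $\kappa=1$. It gives
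\[
\sum_{k,l}\pi_k\pi_l\,\psi(\|u_k-u_l\|/M)\le2(1+2eM)\sum_{k,l}\pi_{kl}\,\psi(\|u_k-u_l\|/M).
\]
Apply \eqref{eq:pair} and multiply by $M^2$ to get \eqref{eq:rigid}. For \eqref{eq:fisher}, scale $u$ so that all $\|u_k-u_l\|\le M$, and use $\psi(t)\le t^2$. The quadratic form of $(\diag\pi-\pi\pi^T)\otimes\E\tilde X\tilde X^T$ is $\frac12\sum_{k,l}\pi_k\pi_l\|u_k-u_l\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Here $|\cdot|$ is the Euclidean norm, $v_k=\nabla u_k$ and $\bar v=\sum_k\pi_kv_k$. The function $A$ is $B$-Lipschitz, and $\nabla^2A=\Cov(w_Y\mid X)\preceq B^2I$. The negative log-density of $\mu_{kl}$ thus has Hessian $I+2\nabla^2A\preceq3B^2I$. By the Cram\'er--Rao inequality, the covariance of $\mu_{kl}$ is at least $I/(3B^2)$. By \eqref{eq:H},
\[
\tfrac12\sum_{k,l}\pi_{kl}|v_k-v_l|^2\le3B^2\,\cH(u).
\]

Although $A$ may be unbounded, it stays close to its Moreau envelope $\tilde A(x)=\min_y\{A(y)+\frac B2|x-y|^2\}$. Indeed $A-B/2\le\tilde A\le A$. Moreover $|x|^2/2-\tilde A(x)/B$ is convex, being a supremum of affine functions. So Lemma~\ref{lem:gap} applies with $\beta=1/B$, $\chi=\tilde A/B$ and $\kappa=1/2$, and
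\[
\E|v_Y-\bar v|^2\le(1+\sqrt e\,B)\cdot3B^2\,\cH(u)\le8B^3\,\cH(u).
\]

Let $\bar u=\sum_kp_ku_k$. Then $\nabla\bar u=\E[v_Y\mid X]+\Cov(u_Y,w_Y\mid X)$, and the second term has squared norm at most $B^2\Var(u_Y\mid X)$. The Gaussian Poincar\'e inequality gives
\[
\Var\big(\bar u(X)-\bar v^TX\big)\le2\,\E|v_Y-\bar v|^2+2B^2\cH(u)\le18B^3\,\cH(u).
\]
Finally $\E\sum_kp_k(u_k-\ell)^2=\cH(u)+\|\bar u-\ell\|^2$ for every $\ell$, which yields both inequalities.
\end{proof}

\section{Passing to a Finite Sample}
\label{app:sample}

Assume $N\ge KD$. Put $\delta=CKD\log N/N$ with a sufficiently large universal $C$.

\begin{lemma}
\label{lem:unif}
Fix $\lambda\ge0$. With probability at least $1-1/N$, both statements below hold.
\begin{enumerate}
\item[(a)] For all $\theta$ and $u$, we have $\Eh F\le2\E F+\delta$ and $\E F\le2\Eh F+\delta$, where $F$ is any of
\[
\sum_{k,l}p_kp_l\,\psi(u_k-u_l),\qquad \sum_kp_k\,\psi(u_k),\qquad \mathbf 1\Big\{\max_{k,l}|u_k-u_l|>1\Big\}.
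\]
\item[(b)] For all $\ell$ with $\|\ell\|\le1$, we have $\Eh(|\ell|-\lambda)_+\le C\big(e^{-c\lambda}+(D+\log N)/N\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use the relative deviation theorem of Pollard and Haussler \cite{Hau92}. Suppose that a class of $[0,1]$-valued functions, restricted to any $2N$ points, has a $c\delta$-cover of size $\mathcal N$ in the maximum norm. Then the two inequalities hold for the whole class, except with probability $4\mathcal Ne^{-cN\delta}$.

Fix $2N$ points. The pair $(\theta,u)$ has $2K(D+1)$ real parameters. Consider the hyperplanes on which one of $z_k-z_l$, $u_k-u_l$ or $u_k$, evaluated at one of the points, equals a multiple of $N^{-3}$ in $[-N,N]$. There are $N^{O(1)}$ hyperplanes, so their arrangement has $N^{O(KD)}$ faces of all dimensions.

Fix a face and a point. The indicator is constant on the face, and each $\psi$ term varies by at most $2N^{-3}$. Now use $p_k=1/\sum_le^{z_l-z_k}$. Either some $z_l-z_k$ exceeds $N$, and then $p_k\le e^{-N}$ on the whole face, or $p_k$ varies by a factor $1+O(N^{-3}+Ke^{-N})$. Each $F$ therefore varies by $O(N^{-2})$. So $\mathcal N\le N^{O(KD)}$, and (a) fails with probability at most $1/(2N)$.

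(b) The unit ball of affine functions lies in twice the convex hull of a $\frac12$-net of its sphere, and the net can be taken of size at most $5^{D+1}$. By convexity it suffices to bound $\Eh Z$ for $Z=(2|\ell|-\lambda)_+$ with $\ell$ in the net. By the tail bound, $\E e^{cZ}\le1+2e^{-c\lambda}$. Chernoff's bound gives $c\,\Eh Z\le2e^{-c\lambda}+t/N$, except with probability $e^{-t}$. Take $t=\log(2N\cdot5^{D+1})$.
\end{proof}

For the rest of this appendix we work on the event of Lemma~\ref{lem:unif}(a) and assume $\delta\le1/8$. We fix a model $\theta^*$ of range at most $M$ on the sample. From now on $p_k$ and $\pi_k$ refer to $\theta^*$, and $b^*=-A_{\theta^*}$.

\begin{lemma}
\label{lem:emp}
For all $u$,
\[
\sum_{k,l}\pi_k\pi_l\min\big(\|u_k-u_l\|^2,M^2\big)\le CM^3\Big(\Eh\sum_{k,l}p_kp_l\,\psi(u_k-u_l)+\delta\Big).
\]
\end{lemma}

\begin{proof}
The set $\Omega=\{x:\max_{k,l}|z^*_k-z^*_l|\le M\}$ is convex and contains the sample. Lemma~\ref{lem:unif}(a) gives $\mu(\Omega)\ge1-\delta$. Apply Theorem~\ref{thm:rigid} to the log-concave measure $\nu=\mu(\cdot\mid\Omega)$. It remains to compare $\nu$ with $\mu$.

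By the small-ball bound, $|\ell|\ge c\|\ell\|$ on a set of $\mu$-measure at least $3/4$. Hence $\|\ell\|_\nu\ge c\|\ell\|$. The class probabilities under $\nu$ and $\mu$ differ by at most $2\delta$ in $\ell_1$ norm, which changes the left side by at most $4M^2\delta$. On the right side, $\E_\nu F\le2\E F\le4\Eh F+2\delta$.
\end{proof}

For any pair $(\theta,b)$ we use the notation
\begin{equation}
\label{eq:not}
u=\theta-\theta^*,\quad q_k=e^{z_k+b},\quad r=\sum_kq_k,\quad h_k=\log\frac{q_k}{p_k}=u_k+b-b^*,\quad g=G(\theta,b)-\Linf .
\end{equation}
Direct substitution in \eqref{eq:G} gives, for any two pairs,
\begin{equation}
\label{eq:mid}
\Eh\sum_k\Big(\sqrt{q_k}-\sqrt{q_k'}\Big)^2=G(\theta,b)+G(\theta',b')-2G\Big(\frac{\theta+\theta'}2,\frac{b+b'}2\Big).
\end{equation}

\begin{lemma}
\label{lem:class}
Let $\epsilon$ and $s$ be as in Theorem~\ref{thm:main}, put $\Lambda=sM$, and suppose that $L(\theta^*)\le\Linf+\epsilon$. For every $(\theta,b)$,
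\begin{equation}
\label{eq:param}
\sum_{k,l}\pi_k\pi_l\min\big(\|u_k-u_l\|^2,M^2\big)\le CM^3(g+\epsilon).
\end{equation}
Moreover, for a universal constant $C_2$, some class $j$ satisfies
\[
\Eh\min(h_j^2,\Lambda^2)\le Q:=C_2s^2M^3(g+\epsilon).
\]
\end{lemma}

\begin{proof}
We have $(\sqrt{q_k}-\sqrt{p_k})^2=p_k(e^{h_k/2}-1)^2\ge p_k\psi(h_k)/7$. Apply \eqref{eq:mid} to $(\theta,b)$ and $(\theta^*,b^*)$, and use $G\ge\Linf$. This gives
\begin{equation}
\label{eq:hell}
\Eh\sum_kp_k\,\psi(h_k)\le7(g+\epsilon).
\end{equation}
Since $u_k-u_l=h_k-h_l$, we have $\psi(u_k-u_l)\le2\psi(h_k)+2\psi(h_l)$. Lemma~\ref{lem:emp} and $\delta\le\epsilon$ now give \eqref{eq:param}.

Averaging over $l$ produces a class $j$ for which the functions $\ell_k=u_k-u_j$ satisfy $\sum_k\pi_k\min(\|\ell_k\|^2,M^2)\le CM^3(g+\epsilon)$. By the tail bound, $|\ell_k|\le s\|\ell_k\|$ outside a set of measure $2e^{-cs}$. Hence
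\[
\E\sum_kp_k\min(\ell_k^2,\Lambda^2)\le Cs^2M^3(g+\epsilon)+2K\Lambda^2e^{-cs}.
\]
For large $C_1$ we have $Ke^{-cs}\le\epsilon$. Lemma~\ref{lem:unif}(a), applied to $(\ell_k/\Lambda)_k$, bounds the corresponding sample average by $Cs^2M^3(g+\epsilon)$. Finally $h_j=h_k-\ell_k$ for every $k$, so
\[
\min(h_j^2,\Lambda^2)\le2\sum_kp_k\big[\Lambda^2\psi(h_k)+\min(\ell_k^2,\Lambda^2)\big].
\]
Average over the sample and use \eqref{eq:hell}.
\end{proof}

\section{Rates of Convergence}
\label{app:rate}

The next lemma is deterministic and uses the notation \eqref{eq:not}.

\begin{lemma}
\label{lem:descent}
Let $\theta$ minimize $G(\cdot,b)$, and let $h=b-b^*+\ell$ for some affine $\ell$. Let $R\ge1$ and $0<\eta\le R^{-2}$. Suppose that at every sample point
\begin{equation}
\label{eq:cond}
h\le\max\big(R,\ \log r+R/2-1\big).
\end{equation}
Put $\bar h=\max(h,-R)$ and $b'=b-\eta\bar h$. Then
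\begin{align*}
G(\theta,b)-G(\theta,b')&\ge\eta\big[G(\theta,b)-L(\theta^*)-\Eh(\bar h-h)\big]-8\eta^2\,\Eh\min(h^2,R^2),\\
\rho(b')&\le(1-\eta)\rho(b)+\eta\,\Eh(\bar h-h).
\end{align*}
\end{lemma}

\begin{proof}
We have $b'=(1-\eta)b+\eta(b^*-\ell)-\eta(\bar h-h)$ and $\rho(b^*)=0$. The second claim follows from the properties listed after \eqref{eq:rho}.

Let $\phi(r)=r\log r-r+1\ge0$. Optimality of $\theta$ gives $\Eh u_y=\Eh\sum_kq_ku_k$ and $\Eh(r-1)\ell=0$. The log-sum inequality gives $\sum_kq_kh_k\ge r\log r$. Thus
\begin{align*}
G(\theta,b)-L(\theta^*)&=\Eh\Big[r-1+(r-1)(b-b^*)-\sum_kq_kh_k\Big]\\
&\le\Eh\big[(r-1)h-\phi(r)\big]\le\Eh\big[(r-1)\bar h-\phi(r)\big]+\Eh(\bar h-h).
\end{align*}
On the other hand,
\[
G(\theta,b)-G(\theta,b')=\eta\,\Eh\big[(r-1)\bar h-\phi(r)\big]+\Eh J,\qquad J=\eta\phi(r)-r\big(e^{-\eta\bar h}-1+\eta\bar h\big).
\]
It remains to check that $J\ge-8\eta^2\min(h^2,R^2)$ at each point.

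Suppose $|\bar h|\le R$. Then $\bar h^2=\min(h^2,R^2)$ and $e^{-\eta\bar h}-1+\eta\bar h\le\eta^2\bar h^2\le\eta$. If $r\le8$, the claim follows. If $r>8$, then $\phi(r)\ge r$ and $J\ge0$.

Suppose instead that $\bar h=h>R$. Then $1-e^{-\eta h}\ge\eta R/2$. By \eqref{eq:cond}, $e^{-\eta h}-1+\eta h\le\eta(\log r-1)$, and again $J\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $C_3$ be a universal constant such that $\mu(|\ell|\le4M)\ge3/8$ implies $\|\ell\|\le C_3M$. It exists by the small-ball bound. We work on the event of Lemma~\ref{lem:unif} with $\lambda=s/(2C_3)$. Recall that $\Lambda=sM$. Part (b) of that lemma gives, whenever $\|\ell\|\le C_3M$,
\begin{equation}
\label{eq:tail}
\Eh(|\ell|-\Lambda/2)_+\le CM\Big(e^{-cs}+\frac{D+\log N}N\Big)\le\tau:=\frac{\epsilon}{3\log(K/\epsilon)} .
\end{equation}
Here we took $C_0$ and $C_1$ large and used $K/\epsilon\le N$. The definition of $T$ gives $\eta\tau\le\zeta\le\eta\epsilon/5$. Also $\tau\le\epsilon$, and the algorithm ensures $\rho(b^t)\le t\zeta\le\epsilon$.

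Fix $t<T$ and put $b=b^t$. Let $\theta$ be the exact minimizer of $G(\cdot,b)$, and let $g_t=G(\theta,b)-\Linf$. Take $j$ and $Q$ from Lemma~\ref{lem:class}. By \eqref{eq:rho} and $\rho(b^*)=0$, we can write
\[
h_j=\ell+d-o,\qquad |d|\le2M,\quad o\ge0,\quad \Eh o=\rho(b),
\]
with $\ell$ affine. We claim that Lemma~\ref{lem:descent} applies to some $h$ and some $R\le\Lambda$ with
\begin{equation}
\label{eq:choice}
\Eh(\bar h-h)\le\rho(b)+\tau,\qquad \Eh\min(h^2,R^2)\le32Q .
\end{equation}
The requirement $\eta\le R^{-2}$ holds when $c_1\le1$.

\emph{Case 1: $Q\ge M^2/8$.} Take $h=d-o$ and $R=2M$. Then $h\le R$, $\bar h-h\le o$ and $R^2\le32Q$.

\emph{Case 2: $Q<M^2/8$.} Take $h=h_j$ and $R=\Lambda$. Since $q_j\le r$ and $p_j\ge e^{-M}/K$, we have $h_j\le\log r+M+\log K$. This implies \eqref{eq:cond} for large $C_1$. The second bound in \eqref{eq:choice} follows from Lemma~\ref{lem:class}.

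For the first bound, Markov's inequality shows that each of the events $|h_j|>M$ and $o>M$ covers at most $1/8$ of the sample. So $|\ell|\le4M$ on at least $3/4$ of the sample. Lemma~\ref{lem:unif}(a), applied to $(\ell/(4M),0,\dots,0)$, gives $\mu(|\ell|>4M)\le\frac12+\delta\le\frac58$. Hence $\|\ell\|\le C_3M$. Since $\bar h-h\le o+(|\ell|-\Lambda/2)_+$, the bound follows from \eqref{eq:tail}.

In both cases Lemma~\ref{lem:descent} gives $\rho(b')\le\rho(b)+\eta\tau\le\rho(b)+\zeta$. So $b'$ is feasible in line 4 of the algorithm. Choose $c_1\le1/(512C_2)$. Then the same lemma gives
\begin{equation}
\label{eq:drop}
G(\theta,b)-G(\theta,b')\ge\eta(g_t-3\epsilon)-256\eta^2Q\ge\eta\big(\tfrac12g_t-\tfrac72\epsilon\big).
\end{equation}

Next we replace $\theta$ by the inexact solution $\theta^t$. Let $q^t$ and $r^t$ correspond to $(\theta^t,b)$. By \eqref{eq:mid}, $\Eh\sum_k(\sqrt{q^t_k}-\sqrt{q_k})^2\le\zeta^2$. Since $\Eh r=1$, the Cauchy--Schwarz inequality gives $\Eh|r^t-r|\le\zeta^2+2\zeta\le3\zeta$. Also $b'-b\le\eta R\le1$, so $|e^{b'-b}-1|\le2$. Therefore
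\[
G(\theta^t,b')-G(\theta,b')=G(\theta^t,b)-G(\theta,b)+\Eh\big[(r^t-r)(e^{b'-b}-1)\big]\le7\zeta\le\tfrac32\eta\epsilon .
\]
Together with \eqref{eq:drop} and the feasibility of $b'$, this gives
\[
g_{t+1}\le G(\theta^t,b')-\Linf\le(1-\eta/2)\,g_t+5\eta\epsilon .
\]
The model with all $z_k=-\log K$ shows that $g_0\le\log K$. Hence $g_t\le e^{-\eta t/2}\log K+10\epsilon$. Finally $L(\theta^t)\le G(\theta^t,b^t)\le\Linf+g_t+\zeta^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stat}]
Condition on the features, and let $P_\theta(\mathbf y)$ be the probability of the labeling $\mathbf y$ under $\theta$. Let $\Gamma_{ik}$ be independent Gumbel variables. The labeling that maximizes $z_k(x_i)+\Gamma_{ik}$ at each $i$ has law $P_\theta$. Let $\mathcal Y(\Gamma)$ be the set of labelings obtained in this way, without ties, as $\theta$ varies. Counting the cells of an arrangement of $NK^2$ hyperplanes gives $|\mathcal Y(\Gamma)|\le N^{CKD}$. Hence
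\[
\E\,e^{N(L(\theta^*)-\Linf)}=\sum_{\mathbf y}\sup_\theta P_\theta(\mathbf y)\le\sum_{\mathbf y}\Pr\big(\mathbf y\in\mathcal Y(\Gamma)\big)\le N^{CKD},
\]
where the expectation is over the labels. By Markov's inequality, $L(\theta^*)\le\Linf+\epsilon$ except with probability $1/N$. Apply Theorem~\ref{thm:main}, and then apply \eqref{eq:param} to $(\theta^T,-A_{\theta^T})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:plain}]
Use Lemma~\ref{lem:unif} with $\lambda=C\log N$. Let $\theta^*$ be the minimizer, and let $\widehat\cH,\widehat\cS$ be the sample versions of \eqref{eq:H} and \eqref{eq:S} at $\theta^*$. Optimality of the intercepts shows that $\hat\pi_k=\Eh p_k$ is the frequency of class $k$. By hypothesis it exceeds a large multiple of $M\delta$, so Lemma~\ref{lem:unif}(a) gives $\pi_k\ge\hat\pi_k/3$.

Let $u$ not be a shift. Shift and scale it so that $\sum_k\pi_ku_k=0$ and $\max_k\|u_k\|=M/2$. The left side of Lemma~\ref{lem:emp} is then $2\sum_k\pi_k\|u_k\|^2\ge M^2\min_k\pi_k/2$. It absorbs the term $CM^3\delta$, and so $\sum_k\pi_k\|u_k\|^2\le CM^3\widehat\cH(u)$.

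For $\|\ell\|\le1$, Lemma~\ref{lem:unif}(b) gives $\sum_i(|\ell(x_i)|-\lambda)_+\le C(D+\log N)$. Hence
\[
\Eh\,p_k\ell^2\le2\lambda^2\hat\pi_k+C(D+\log N)^2/N\le C\pi_k\log^2N .
\]
Combining the two bounds gives $\widehat\cS\le CM^3\log^2N\cdot\widehat\cH$.

In particular, modulo shifts, the convex function $L$ has a unique minimizer and compact level sets. The map \eqref{eq:plain} is smooth, commutes with shifts, and strictly decreases $L$ away from the minimizer. So the iterates converge. By Ostrowski's theorem \cite{OR70}, their asymptotic contraction factor is at most the spectral radius \eqref{eq:radius} of the derivative.
\end{proof}

\section{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\omega=M/2$ and $m(w)=\E[X\tanh wX]$. The derivative $m'(w)=\int_0^1x^2\sech^2(wx)\,dx$ is decreasing on $[0,\infty)$, and $cw^{-3}\le m'(w)\le w^{-3}$ for $w\ge1$.

(a) Take $u=(x,-x)$. Then $\cH(u)=m'(\omega)\le8M^{-3}$, while the Kronecker product in \eqref{eq:fisher} has value $1/3$ at $u$. In the Gaussian example, $\cH(u)=\E[X^2\sech^2BX]\le CB^{-3}$, while $\cS(u)=1-(\E[X\tanh BX])^2\ge1-2/\pi$.

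(b) Consider first the population iteration. By symmetry, its iterates equal $(wx,-wx)$ up to a common constant, and $b^0=0$ corresponds to $w=0$. Let $F_w(v)$ be the mean of the density proportional to $e^{vx}/\cosh wx$ on $[-1,1]$. Then $F_w(w)=m(w)$, and the next slope $w^+$ solves $F_w(w^+)=m(\omega)$.

For $|v-w|\le1$ this density is at most $e^2$. Its variance $F_w'(v)$ is therefore at least a universal constant $c_0$. Fix $w_\circ\ge1$ with $c_0w_\circ^2\ge2$. For $w_\circ\le w<\omega$,
\[
0<m(\omega)-m(w)\le\min\big(c_0,\ (\omega-w)w^{-3}\big),
\]
and so
\[
0<w^+-w\le\min\Big(1,\ \frac{\omega-w}{c_0w^3}\Big),\qquad w^+<\omega .
\]
For $0\le w\le w_\circ$ we have $w<w^+\le C$. This is because $m(\omega)<1/2$, while $F_w(v)\to1$ as $v\to\infty$, uniformly in such $w$.

For large $M$ the slopes thus increase and stay below $\omega$, and the first one above $\omega/2$ is at most $3\omega/4$. From then on, each step multiplies $\omega-w$ by at least $1-8/(c_0\omega^3)$. The slope of $\theta^t$ therefore satisfies $\omega-w\ge cMe^{-Ct/M^3}$. As a function of $w$, the population loss is minimized at $\omega$, and its second derivative is $m'(w)\ge cM^{-3}$ on $[0,\omega]$. Its excess at $\theta^t$ is at least $cM^{-1}e^{-Ct/M^3}$.

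Finally, the features are bounded, so the sample objectives converge almost surely, uniformly on compact parameter sets. Each class objective is convex and has a unique population minimizer. By induction on $t$, the sample iterates converge to the population iterates as $N\to\infty$. Since $\Linf\le L(\theta^*)$, the stated bound follows. The limiting range is $2w<M$, which proves the last assertion.
\end{proof}

\end{document}
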